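# How Good Can Evolutionary Algorithms Be: Nearly Tight Black-Box Bounds and Value-Oracle Hardness for Submodular Sequences on Hypergraphs of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary algorithms (EAs) learn about an objective only by evaluating solutions. Qian, Liu, Feng and Tang studied a simple multi-objective EA, the GSEMO, on submodular functions over sequences, and asked what EAs can guarantee when preferences among items form a hypergraph. We answer this question for $n$ items and every fixed rank $r\ge2$. A seeded GSEMO attains an expected $\Omega(n^{-(r-1)/2})$ fraction of the optimum in polynomial time. For every evaluation budget above a fixed polynomial, no black-box algorithm improves on its worst-case guarantee by more than a polylogarithmic factor, even by evaluating infeasible sequences of any length. On acyclic instances this limit holds for algorithms that sort each sequence before evaluating it, which refutes the constant guarantee claimed for the GSEMO on directed acyclic graphs. We then allow queries to the underlying submodular function on arbitrary sets of hyperedges. For every fixed $r\ge13$, polynomially many such queries cannot guarantee more than $n^{-cr}$, even on acyclic instances, where $c>0$ is an absolute constant. This is tight up to the value of $c$. Neither hardness result uses a complexity assumption.

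## 1 Introduction

Evolutionary algorithms (EAs) can be run on any problem whose solutions can be evaluated. To explain why they work so widely, theorists have analyzed them on whole classes of objectives, above all submodular ones. For example, Friedrich and Neumann [7] proved that the GSEMO, a basic multi-objective EA, attains the optimal guarantee $1-1/e$ for monotone submodular set functions under a size constraint.

Qian, Liu, Feng and Tang [15] extended this program to objectives that depend on the order of the items. One of their three classes is due to Tschiatschek, Singla and Krause [18]. There, a sequence of at most $k$ out of $n$ items induces edges in a directed acyclic graph (DAG), and its value is a monotone submodular function $h$ of these edges. Theorem 5 of [15] states that the GSEMO attains $1-e^{-1/2}$ on this class. That paper also reports that keeping infeasible sequences helps in experiments. It ends by asking whether its guarantees are tight and what EAs can achieve on hypergraphs.

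The earlier guarantees for this model deteriorate with the degree. Let $\Delta$ be the smaller of the maximum indegree and the maximum outdegree. The guarantee given for the OMegA algorithm on DAGs is $1-e^{-1/(2\Delta)}$ [18], and Mitrovic et al. [12, 13] obtained guarantees of order $1/(r\Delta)$ on hypergraphs of rank $r$.

The published hardness result that we know of is conditional. The model contains Densest $k$-Subgraph, so Manurangsi's theorem [11] excludes a guarantee of $n^{-1/(\log\log n)^{O(1)}}$ under the exponential time hypothesis [13]. This reduction cannot establish hardness beyond the exponent $1/4$, since Densest $k$-Subgraph admits the guarantee $n^{-1/4-\varepsilon}$ [3].

This paper determines what EAs can achieve on hypergraphs, and shows that the difficulty persists with much stronger access to the objective. Throughout, $r$ is fixed and guarantees hold in expectation. The results are as follows.

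1. For $r\ge2$ and every budget $T\ge4en^2(2n)^r$, two seeded runs of the GSEMO with $T$ iterations each attain the guarantee
$$\Omega_r\Big(\min\Big\{1,\Big(\frac{\log T}{n\log n}\Big)^{(r-1)/2}\Big\}\Big)$$
(**Theorem 1**).

2. For $r\ge2$, every algorithm that evaluates $T$ sequences, of any lengths, has guarantee at most
$$O_r\Big(\Big(\frac{\log(nT)}{n}\Big)^{(r-1)/2}\log n\Big)$$
(**Theorem 2**). On acyclic instances, the same bound holds for algorithms that evaluate only topologically sorted sequences.

3. For $r\ge13$, every algorithm that queries $h$ on at most $n^{(\log_2n)/70}$ arbitrary sets of hyperedges has guarantee at most $n^{-cr}$, even on acyclic instances (**Theorem 3**). Here $c>0$ is an absolute constant.

The first two bounds differ by a factor $O_r((\log n)^{(r+1)/2})$. Thus one EA is nearly optimal among black-box algorithms at all budgets from polynomial to exponential. Its analysis uses only feasible solutions, so infeasible ones can improve the worst-case guarantee by at most this factor. At $r=2$, the second result refutes Theorem 5 of [15]; Remark 1 locates the error. The first and third results show that, for $r\ge13$, the best polynomial-query guarantee is $n^{-\Theta(r)}$ even with direct access to $h$.

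Section 2 defines the problem and Section 3 presents the algorithm. Sections 4 to 6 prove the three results, and each begins by crediting the ideas it borrows. Section 7 concludes.

## 2 Maximizing Monotone Submodular Functions over Sequences on Hypergraphs

Let $V$ be a set of $n$ items. Sequences contain no repeated item, and $V(s)$ is the set of items in a sequence $s$. A set function $h$ is submodular if $h(X)+h(X')\ge h(X\cup X')+h(X\cap X')$ for all $X,X'$. All monotone submodular functions below satisfy $h(\emptyset)=0$.

### 2.1 Problem Class

A directed hypergraph $G=(V,E)$ has *rank at most $r$* if each hyperedge is a sequence of between $1$ and $r$ items. It is *acyclic* if all hyperedges are increasing in some linear order on $V$, called a topological order. Let $E(s)$ be the set of hyperedges that are subsequences of $s$.

**Definition 1 (Hypergraph Sequence Maximization [12]).** Given $G$ of rank at most $r$, a monotone submodular function $h:2^E\to\mathbb R_+$ and a budget $1\le k\le n$, maximize $f(s)=h(E(s))$ subject to $|s|\le k$.

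The acyclic case with $r=2$ is the DAG class of [15, 18]. We write $\mathrm{OPT}$ for the optimal value. An algorithm has *guarantee* $\alpha$ if its output $s$ is feasible and $\mathbb E[f(s)]\ge\alpha\cdot\mathrm{OPT}$ on every instance.

Given a linear order on $V$, let $\mathrm{Reorder}(S)$ list the set $S$ in that order, and put
$$E[S]=E(\mathrm{Reorder}(S)),\qquad F(S)=h(E[S]).$$

### 2.2 Access to the Objective

**Definition 2 (Queries).** An *evaluation* returns $f(s)$ for a sequence $s$ of any length. On an acyclic instance with a given topological order, a *sorted evaluation* returns $F(S)$ for a set $S$ of any size. An *edge query* returns $h(X)$ for any $X\subseteq E$.

A *black-box algorithm* uses only evaluations. On DAGs, both the GSEMO and OMegA, as implemented in [15], use only sorted evaluations. An edge query can simulate either kind of evaluation. In our hardness results, the algorithm knows $G$ and has unlimited computing power.

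We will use the following standard fact.

**Lemma 1.** *Let $g$ be monotone submodular. Let $X'$ be a random subset of $X$ that contains each element with probability at least $p$, with arbitrary correlations. Then $\mathbb E[g(X')]\ge p\,g(X)$.*

*Proof.* Order $X$, and give each element its marginal value with respect to its predecessors. These values are nonnegative and sum to $g(X)$. By submodularity, their sum over $X'$ is at most $g(X')$. Take expectations. ∎

## 3 A Multi-objective Evolutionary Algorithm

As in [15], the GSEMO maximizes the value and minimizes the length at the same time, and it reorders each sequence before evaluating it. We may therefore identify solutions with sets. A set $S$ *weakly dominates* $S'$ if $F(S)\ge F(S')$ and $|S|\le|S'|$. It *dominates* $S'$ if, in addition, one of the inequalities is strict.

We make two changes. If no topological order is available, the order is drawn at random. Also, each run starts from a *seed*, whose items cannot be deleted.

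**Algorithm 1 (Seeded GSEMO)**

**Input:** items $V$, objective $f$, budget $k$, number of iterations $T$

**Output:** a sequence of length at most $k$

1. Use the topological order if one is given, and a uniformly random order on $V$ otherwise.
2. Perform the following run twice, first with $S_0=\emptyset$ and then with $S_0$ a uniformly random set of $\lfloor k/2\rfloor$ items. Set $P=\{S_0\}$ and repeat $T$ times:
   - Choose $S\in P$ uniformly, and draw $j$ from the Poisson distribution with mean $1$.
   - Obtain $S'$ from $S$ by $j$ steps. With equal probability, each step inserts a uniformly random absent item or deletes a uniformly random non-seed item. An impossible step does nothing.
   - If $|S'|<2k$ and no member of $P$ dominates $S'$, remove the members that $S'$ weakly dominates and add $S'$.
3. Return $\mathrm{Reorder}(S)$ for the best set $S$ with $|S|\le k$ in the two final populations.

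The population holds at most one set of each size, so $|P|\le2k$. The analysis below also applies if the test $|S'|<2k$ is replaced by $|S'|\le k$.

## 4 Theoretical Analysis on the Seeded GSEMO

Theorem 1 combines two guarantees: the empty seed works when $k$ is small, and the random seed works when $k$ is large. Fixing half of a solution and completing it greedily is familiar from Densest $k$-Subgraph [5]. The population argument in Lemma 3 follows [7, 15].

Fix the order on $V$, and let $O$ maximize $F$ among sets of size $k$.

**Lemma 2.**

*(a) Let $r\le a\le k$. For every $S$ there is a set $J$ of at most $a$ items with*
$$F(S\cup J)-F(S)\ge\Big(\frac a{rk}\Big)^r\big(F(O)-F(S)\big).$$

*(b) Let $k\ge2r$ and let $S_0$ be the random seed. There is a number $Q=Q(S_0)\ge0$ with $\mathbb E[Q]\ge(k/(3rn))^{r-1}F(O)$ such that, for every $S\supseteq S_0$, some item $v$ satisfies*
$$F(S\cup\{v\})-F(S)\ge(Q-F(S))/k.$$

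*Proof.* If $a\ge r$, a uniformly random $a$-subset of a $b$-set contains any $j\le r$ prescribed elements with probability at least $(a/(rb))^j$.

For (a), let $J$ be a random $a$-subset of $O$. Apply Lemma 1 to $g(X)=h(X\cup E[S])-F(S)$ and the random subset $E[J]$ of $E[O]$. The claim follows because $g(E[O])\ge F(O)-F(S)$ and $g(E[J])\le F(S\cup J)-F(S)$.

For (b), let $X$ consist of the hyperedges of $E[O]$ whose items, except possibly the first, all lie in $S_0$. Put $Q=h(X)$. Lemma 1 and $\lfloor k/2\rfloor\ge k/3$ give the bound on $\mathbb E[Q]$. For $S\supseteq S_0$ we have $X\subseteq\bigcup_{v\in O}E[S\cup\{v\}]$. Hence, by submodularity,
$$Q\le F(S)+\sum_{v\in O}\big(F(S\cup\{v\})-F(S)\big).$$
Take the largest term of the sum. ∎

**Lemma 3.** *Let $Q\ge0$ and $\gamma\in(0,1]$, and let $a,q$ be positive integers with $|S_0|+aq\le k$. Suppose that for every $S\supseteq S_0$ there is a set $J$ with $|J|\le a$ and $F(S\cup J)-F(S)\ge\gamma(Q-F(S))$. If $T\ge4en^2(2n)^a$, then with probability at least $1/2$ the run with seed $S_0$ ends with a feasible set of value at least $(1-(1-\gamma)^q)Q$.*

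*Proof.* Let $J_{\max}$ be the largest $i\le q$ such that some $S\in P$ satisfies
$$|S|\le|S_0|+ai\quad\text{and}\quad F(S)\ge(1-(1-\gamma)^i)Q.$$
Initially $J_{\max}\ge0$. It never decreases, because a set is removed only in favor of one that weakly dominates it.

Suppose $J_{\max}=i<q$, with witness $S$. The set $S\cup J$ from the hypothesis satisfies both conditions for $i+1$. Once it is generated, either it enters $P$ or a member of $P$ dominates it, so $J_{\max}\ge i+1$. With $j=|J\setminus S|$, one iteration generates it with probability at least
$$\frac1{2k}\cdot\frac1{e\,j!}\cdot\frac1{2^j}\cdot\frac{j!}{n^j}\ge\frac1{2ek(2n)^a}.$$
Thus $J_{\max}$ reaches $q$ after at most $2en^2(2n)^a$ iterations in expectation. Markov's inequality finishes the proof. ∎

**Theorem 1.** *Fix $r\ge2$, and let $n\ge2$ and $T\ge4en^2(2n)^r$. For the problem in Definition 1, the seeded GSEMO has guarantee*
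$$\Omega_r\Big(\min\Big\{1,\Big(\frac{\log T}{n\log n}\Big)^{(r-1)/2}\Big\}\Big).$$

*Proof.* With a topological order, $F(O)=\mathrm{OPT}$. With a random order, each hyperedge of an optimal sequence is increasing with probability at least $1/r!$, so $\mathbb E[F(O)]\ge\mathrm{OPT}/r!$ by Lemma 1. It therefore suffices to fix the order and compare the output with $F(O)$.

Let $a$ be the largest integer with $4en^2(2n)^a\le T$. Then $a\ge r$ and $a=\Omega(\log T/\log n)$. If $a\ge k$, apply Lemma 3 to the first run with step size $k$, $q=\gamma=1$ and $J=O$. The expected value is at least $F(O)/2$.

Suppose $a<k$. Lemmas 2(a) and 3, with $q=\lfloor k/a\rfloor$, show that the first run has expected value $\Omega_r((a/k)^{r-1})F(O)$. This is a constant fraction if $k<2r$.

If $k\ge2r$, Lemmas 2(b) and 3, with step size $1$, $\gamma=1/k$ and $q=\lceil k/2\rceil$, show that the second run has expected value $\Omega_r((k/n)^{r-1})F(O)$. Finally,
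$$\max\{(a/k)^{r-1},(k/n)^{r-1}\}\ge(a/n)^{(r-1)/2}.$$
∎

## 5 Theoretical Analysis on All Black-Box Algorithms

Theorem 2 uses the classical method of hiding a random set behind a symmetric function [6, 14]. We reward the hyperedges inside a hidden set $K$, and cancel this reward by a loss whenever a query meets $K$ in an ordinary number of items. The difficulty lies in long queries, which contain many items of $K$ by chance. Cancelling their reward requires large weights, and these must contribute little to feasible solutions. We therefore use one layer of weights for each scale of query length.

Fix integers $r\le k\le n$ and $\tau\ge1$. Let $E$ consist of all $r$-subsets of $V$, each listed in increasing order. Put $\ell^*=\lceil\log_2(n/k)\rceil$ and $\tau_{-1}=0$. For $0\le\ell\le\ell^*$, define
$$\tau_\ell=2^\ell\tau,\qquad w_\ell=\tau_\ell^{\,r-1},\qquad d_0=1,\qquad d_\ell=\binom{2^{\ell-1}k}{r-1}\quad(\ell\ge1).$$
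For $y\ge0$, let
$$\beta_\ell(y)=\int_0^y\binom{\min\{\lfloor x\rfloor,\tau_\ell\}}{r-1}\,dx,\qquad\varphi_\ell=\beta_\ell-\beta_{\ell-1}.$$
Then $\beta_{-1}=0$, and $\beta_\ell(j)=\binom jr$ for integers $0\le j\le\tau_\ell$. The slope of $\varphi_\ell$ is zero on $[0,\tau_{\ell-1}]$, is nondecreasing, and never exceeds $w_\ell$.

For $X\subseteq E$, let $x_{v,\ell}(X)=\min\{1,\deg_X(v)/d_\ell\}$, where $\deg_X(v)$ counts the hyperedges of $X$ that contain $v$. For $K\subseteq V$, define
$$h_K(X)=|X\cap E[K]|+\sum_{\ell=0}^{\ell^*}\Big[w_\ell\sum_{v\in V}x_{v,\ell}(X)-\varphi_\ell\Big(\sum_{v\in K}x_{v,\ell}(X)\Big)\Big],$$
and write $F_K(S)=h_K(E[S])$.

Let $\ell(S)$ be the least $\ell\ge0$ with $|S|\le2^\ell k$. Call $S$ *balanced* if $|S\cap K|\le\tau_{\ell(S)}$.

**Lemma 4.** *Let $|K|=k$.*

*(a) The function $h_K$ is monotone submodular, and $F_K(K)\ge\binom kr$.*

*(b) Every balanced set $S$ satisfies $F_K(S)=F_\emptyset(S)$.*

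*(c) Every set $S$ with $|S|\le k$ satisfies $F_\emptyset(S)\le k\tau^{r-1}(1+2^{r-1}\ell^*)$.*

*Proof.* (a) Each $x_{v,\ell}$ is monotone submodular. The map $y\mapsto w_\ell y-\varphi_\ell(y)$ is concave, nondecreasing and zero at zero. Composing it with $\sum_{v\in K}x_{v,\ell}$ therefore gives a monotone submodular function. Adding $w_\ell\sum_{v\notin K}x_{v,\ell}$ shows that each bracket is nonnegative and monotone submodular. Both claims follow.

(b) If $|S|<r$, both sides vanish. Otherwise, let $j=|S\cap K|$. Each item of $S$ has degree $\binom{|S|-1}{r-1}$ in $E[S]$, which is at least $d_\ell$ for all $\ell\le\ell(S)$. In these layers the argument of $\varphi_\ell$ is exactly $j$, so the losses sum to $\beta_{\ell(S)}(j)=\binom jr$. In every higher layer the argument is at most $j\le\tau_{\ell-1}$, so the loss is zero. The total loss thus equals the reward $|E[S]\cap E[K]|$.

(c) For $v\in S$ and $\ell\ge1$,
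$$w_\ell\,x_{v,\ell}(E[S])\le(2^\ell\tau)^{r-1}\binom k{r-1}\Big/\binom{2^{\ell-1}k}{r-1}\le(2\tau)^{r-1}.$$
Layer $0$ contributes at most $\tau^{r-1}$ per item. Sum over items and layers. ∎

**Theorem 2.** *Fix $r\ge2$. For all sufficiently large $n$ and all $T\ge1$, every randomized algorithm for Definition 1 that uses at most $T$ evaluations has guarantee*
$$O_r\Big(\Big(\frac{\log(nT)}n\Big)^{(r-1)/2}\log n\Big).$$
*The same bound holds on acyclic instances for algorithms that use at most $T$ sorted evaluations.*

*Proof.* We begin with sorted evaluations. Let $\tau=\lceil\log_2((T+1)n^r)\rceil$. The bound is trivial if $\tau\ge n$. Otherwise, put $k=\lfloor\sqrt{n\tau/6}\rfloor$ and let $K$ be a uniformly random $k$-set. A fixed set $S$ with $\ell(S)=\ell$ is unbalanced with probability at most
$$\binom{|S|}{\tau_\ell}\Big(\frac kn\Big)^{\tau_\ell}\le\Big(\frac{e\,2^\ell k^2}{n\tau_\ell}\Big)^{\tau_\ell}\le2^{-\tau}.$$

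Fix the random bits of the algorithm and run it on $F_\emptyset$. This determines at most $T$ queries and one output, none of which depends on $K$. With probability at least $1-n^{-r}$, all of them are balanced. In that case, by Lemma 4(b), the run on $F_K$ is identical and its output has the same value.

By symmetry, $\mathrm{OPT}$ does not depend on $K$. Lemma 4(a) and (c) now give
$$\frac{\mathbb E[f(s)]}{\mathrm{OPT}}\le\frac{k\tau^{r-1}(1+2^{r-1}\ell^*)}{\binom kr}+n^{-r}=O_r\big((\tau/n)^{(r-1)/2}\log n\big).$$
Averaging over the random bits, some fixed $K$ satisfies the same bound.

For arbitrary evaluations, take all $r!$ orderings of every $r$-set as hyperedges. Define the value of a set of hyperedges to be $h_K$ of their underlying $r$-sets. This function is monotone submodular, and $f(s)=F_K(V(s))$ for every sequence $s$. The argument above then applies unchanged. ∎

**Remark 1.** At $r=2$, Theorem 2 rules out the constant guarantee stated in [15, Theorem 5] for the GSEMO, as well as the same constant claimed there for OMegA. The proof of [15, Lemma 3] treats $g(X)=h(E[V(X)])$ as submodular, where $V(X)$ is the set of items covered by the edges in $X$. This fails on the path $1\to2\to3\to4$ with $h(X)=|X|$: the edges $(1,2)$ and $(3,4)$ each have $g$-value $1$, but together they have value $3$. The results of [15] for its other function classes do not use this lemma.

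## 6 Theoretical Analysis on Algorithms with Edge Queries

Edge queries defeat the previous construction, because they reveal the marginal value of a single hyperedge. Theorem 3 needs a hypergraph with three properties:

- It has superpolynomially many candidate solutions.
- The hyperedge sets of these candidates are nearly disjoint.
- It has no other dense part that $h$ cannot suppress.

We then make every candidate nearly worthless except one.

The function $h$ is a form of the matroid rank function of Balcan and Harvey [2]. The hypergraph is built on the linearity test of Blum, Luby and Rubinfeld [4]. We analyze this test by additive combinatorics, following Samorodnitsky [16] and using the polynomial Freiman–Ruzsa theorem [8].

Linearity alone is not enough, because two linear maps can agree on half of their domain. We separate the candidates by five further constraints derived from a subspace design [9]. They force approximate solutions into distant clusters, a rank-metric analogue of the clustering used in [1].

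### 6.1 Hiding One of Many Nearly Disjoint Sets

Let $N>0$. Let $A_i\subseteq E$, for $i$ in a finite set $\mathcal I$, be sets with costs $b_i>0$ such that
$$|A_i\cap A_j|\le\frac{b_ib_j}{4N}\qquad(i\ne j).\tag{1}$$
For $J\subseteq\mathcal I$, put $A(J)=\bigcup_{j\in J}A_j$ and $b(J)=\sum_{j\in J}b_j$. Define
$$\Phi(X,J)=b(J)-\sum_{j\in J}|A_j|+|X\cup A(J)|,\qquad h(X)=\min\Big\{N,\ \min_{b(J)\le2N}\Phi(X,J)\Big\}.$$
Define $h_i$ in the same way, with $J$ restricted to subsets of $\mathcal I\setminus\{i\}$.

**Lemma 5.** *The functions $h$ and $h_i$ are monotone submodular. Moreover:*

*(a) $h(X)\le b(J)+|X\setminus A(J)|$ for all $X$ and $J$.*

*(b) If $b_i\le N=|A_i|$, then $h_i(A_i)=N$.*

*(c) For every $X$ there is a set $J_X$ with $b(J_X)\le2N$ such that $h_i(X)=h(X)$ for all $i\notin J_X$.*

*Proof.* By (1), $0\le\sum_{j\in J}|A_j|-|A(J)|\le b(J)^2/(8N)$. Hence, whenever $b(J)\le4N$,
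$$b(J)/2+|X\setminus A(J)|\le\Phi(X,J)\le b(J)+|X\setminus A(J)|.\tag{2}$$
So $h(\emptyset)=0$, and $h$ is clearly monotone. If $2N<b(J)\le4N$, then $\Phi(X,J)\ge N$. Thus $h(X)\le\Phi(X,J)$ for every $J$ with $b(J)\le4N$.

If $h(X)=N$ or $h(X')=N$, the submodular inequality follows from monotonicity. Otherwise, take minimizers $J$ and $J'$ for $X$ and $X'$. Since $b(J\cup J')\le4N$,
$$h(X\cup X')+h(X\cap X')\le\Phi(X\cup X',J\cup J')+\Phi(X\cap X',J\cap J')\le\Phi(X,J)+\Phi(X',J').$$
The last step holds because $\Phi$ is a modular function plus a coverage function of the pair $(X,J)$. The same proof applies to $h_i$.

Part (a) follows from (2) if $b(J)\le2N$, and from $h\le N$ otherwise. For (b), if $i\notin J$, then (1) gives $|A_i\cap A(J)|\le b(J)/4$, so (2) gives $\Phi(A_i,J)\ge N$. For (c), let $J_X$ be a minimizer for $X$, and note that $h\le h_i\le N$. ∎

### 6.2 A Separated Family of Linear Maps

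Let $m$ be large and $Z=\mathbb F_2^{7m}$, with the standard bilinear form.

**Lemma 6.** *There are matrices $B_1,\dots,B_5\in\mathbb F_2^{7m\times3m}$ of full column rank, with column spaces $U_1,\dots,U_5$, such that every subspace $U\le Z$ with $\dim U\le m/24$ satisfies*
$$\sum_{i=1}^5\dim(U\cap U_i^\perp)\le\tfrac{12}5\dim U.\tag{3}$$
*For a $7m\times7m$ matrix $\Lambda$, put $\mathrm{def}(\Lambda)=\sum_i\operatorname{rank}(B_i^{\mathsf T}\Lambda B_i)$. Then*
$$\operatorname{rank}\Lambda\le m/24\quad\Longrightarrow\quad\operatorname{rank}\Lambda\le5\,\mathrm{def}(\Lambda).\tag{4}$$

*Proof.* Choose the $B_i$ independently and uniformly. They have full column rank with probability $1-o(1)$.

Fix $U$ of dimension $d$, where $1\le d\le m/24$. A union bound over the subspaces of $U$ shows that $\dim(U\cap\ker B_i^{\mathsf T})\ge a_i$ has probability at most $2^{-a_i(3m-d)}$. If $\sum_ia_i>12d/5$, the product of these five bounds is at most $2^{-7.1md}$. There are at most $2^{7md}$ choices of $U$ and $(d+1)^5$ choices of $(a_i)$. Since $\sum_{d\ge1}(d+1)^52^{-0.1md}=o(1)$, some choice of the $B_i$ satisfies (3).

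Now let $\operatorname{rank}\Lambda=d\le m/24$. Sylvester's rank inequality, applied to a rank factorization of $\Lambda$, gives
$$\operatorname{rank}(B_i^{\mathsf T}\Lambda B_i)\ge d-\dim(\operatorname{im}\Lambda\cap U_i^\perp)-\dim(\operatorname{im}\Lambda^{\mathsf T}\cap U_i^\perp).$$
Summing over $i$ and using (3) twice, we get $\mathrm{def}(\Lambda)\ge5d-24d/5=d/5$. ∎

Let $\mathcal L_0=\{\Lambda:\mathrm{def}(\Lambda)=0\}$. This space is defined by $45m^2$ linear equations in $49m^2$ unknowns, so $|\mathcal L_0|\ge2^{4m^2}$. Call a set of matrices *separated* if the difference of any two distinct members has rank greater than $m/24$. By (4), $\mathcal L_0$ is separated.

Put $W=Z\times Z$, with points written as $p=(z,y)$, and let $R_i=U_i\times U_i^\perp$. The graph $H_\Lambda=\{(z,\Lambda z):z\in Z\}$ of a matrix $\Lambda$ satisfies
$$\dim(H_\Lambda\cap R_i)=3m-\operatorname{rank}(B_i^{\mathsf T}\Lambda B_i).\tag{5}$$
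In particular, if $\Lambda\in\mathcal L_0$, then $H_\Lambda$ meets exactly $2^{4m}$ cosets of each $R_i$.

### 6.3 Decoding an Arbitrary Set of Points

For $A\subseteq W$, let $\mathcal E(A)$ be the number of quadruples in $A^4$ with sum zero. We use two published results.

- **Balog–Szemerédi–Gowers theorem** (see [17, Section 2.5]). If $\kappa\ge2$ and $\mathcal E(A)\ge|A|^3/\kappa$, then some $A'\subseteq A$ has $|A'|\ge\kappa^{-O(1)}|A|$ and $|A'+A'|\le\kappa^{O(1)}|A'|$.
- **Polynomial Freiman–Ruzsa theorem** [8, Theorem 1.2]. If a nonempty subset $A'$ of a finite $\mathbb F_2$-space has $|A'+A'|\le\kappa|A'|$, then $A'$ is covered by at most $2\kappa^{12}$ cosets of a subspace of size at most $|A'|$.

Together they give the following statement.

**(∗)** If $A\ne\emptyset$, $\kappa\ge2$ and $\mathcal E(A)\ge|A|^3/\kappa$, then some coset of a subspace $H$ with $|H|\le|A|$ contains at least $\kappa^{-O(1)}|A|$ points of $A$.

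Put $\lambda=\varepsilon m$ and $L=2^\lambda$. All implied constants in this subsection are absolute. In particular, they do not depend on $\varepsilon$.

**Lemma 7.** *There are absolute constants $C,\varepsilon_0>0$ such that, for every fixed $0<\varepsilon\le\varepsilon_0$ and all large $m$, some separated set $\mathcal L\supseteq\mathcal L_0$ has the following property.*

*Let $D'\subseteq D\subseteq W$, where $|D|\le L|Z|$ and $D'$ meets at most $L^22^{4m}$ cosets of each $R_i$. Then there are a set $Z_0\subseteq Z$ and an assignment of matrices $\Lambda(p)\in\mathcal L$ to some points $p\in D'$, called decoded points, such that:*

*(a) $|Z_0|\le L^C2^{-m/48}|Z|$.*

*(b) As $p=(z,y)$ ranges over the decoded points, the pair $(\Lambda(p),\,y-\Lambda(p)z)$ takes at most $L^C$ values.*

*(c) At most $|Z|^2/L$ pairs $(p,p')\in D'\times D'$ are exceptional. A pair is exceptional if $p+p'\in D$, neither point has its first coordinate in $Z_0$, and the two points are not both decoded to the same matrix.*

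*Proof.* **Step 1: extracting cosets.** Start with $A=D'$. Let $\nu$ count the pairs $(p,p')\in A\times D$ with $p+p'\in D$. Suppose $\nu>L^{-2}|Z|^2$. Then $|A|\ge L^{-3}|Z|$. Two applications of the Cauchy–Schwarz inequality give
$$\nu^2\le|D|\sqrt{\mathcal E(A)\,\mathcal E(D)}\le|D|^{5/2}\,\mathcal E(A)^{1/2}.$$
Hence $\mathcal E(A)\ge L^{-13}|Z|^3\ge L^{-16}|A|^3$. By (∗), a coset of a subspace $H$ with $|H|\le L|Z|$ contains at least $L^{-O(1)}|Z|$ points of $A$. Call these points a *part*, remove them from $A$, and repeat.

The process stops after $L^{O(1)}$ parts. The points left in $A$ then occur in at most $2L^{-2}|Z|^2$ pairs of $D'\times D'$ with sum in $D$.

**Step 2: classifying the cosets.** Consider one part and its subspace $H$. Each coset of $R_i$ contains at most $|H\cap R_i|$ points of the part. The hypothesis on $D'$ therefore gives
$$\dim(H\cap R_i)\ge3m-O(\lambda)\qquad(i=1,\dots,5).\tag{6}$$
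Let $Z_H$ be the projection of $H$ to the first coordinate, and let $Y_H=\{y:(0,y)\in H\}$. Put $d=\dim Z_H^\perp$. Since $\dim H\le7m+\lambda$, we have $\dim Y_H\le d+\lambda$.

If $d>m/48$, add the first coordinates of the part to $Z_0$. They lie in one coset of $Z_H$, so (a) holds.

Suppose instead that $d\le m/48$. For $\varepsilon\le1/48$, inequality (3) applies to both $Z_H^\perp$ and $Y_H$. We have
$$\dim(H\cap R_i)\le\dim(Z_H\cap U_i)+\dim(Y_H\cap U_i^\perp)$$
and
$$\dim(Z_H\cap U_i)=3m-d+\dim(Z_H^\perp\cap U_i^\perp).$$
Summing over $i$ and using (6),
$$15m-O(\lambda)\le15m-5d+\tfrac{12}5d+\tfrac{12}5(d+\lambda)=15m-\tfrac d5+\tfrac{12}5\lambda.$$
Thus $d=O(\lambda)$ and $\dim Y_H=O(\lambda)$.

Choose a matrix $\Theta$ with $(z,\Theta z)\in H$ for all $z\in Z_H$. Then $H\cap H_\Theta$ has codimension $\dim Y_H$ in $H$. By (5) and (6), $\mathrm{def}(\Theta)\le C_1\lambda$ for an absolute constant $C_1$.

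**Step 3: rounding to a separated set.** Let $\mathcal L$ be a maximal separated subset of $\{\Lambda:\mathrm{def}(\Lambda)\le C_1\lambda\}$ that contains $\mathcal L_0$. This choice does not depend on $D$ or $D'$.

By maximality, some $\Lambda\in\mathcal L$ has $\operatorname{rank}(\Theta-\Lambda)\le m/24$. Since $\mathrm{def}$ is subadditive, (4) improves this to $\operatorname{rank}(\Theta-\Lambda)\le10C_1\lambda$. Decode every point of the part to $\Lambda$. On the part, $y-\Lambda z$ lies in one coset of $Y_H+\operatorname{im}(\Theta-\Lambda)$, and this space has size $L^{O(1)}$. This proves (b).

**Step 4: counting conflicts.** Fix two values $(\Lambda,\xi)$ and $(\Lambda',\xi')$ from (b) with $\Lambda\ne\Lambda'$, and fix a point of $D$. If $(z,\Lambda z+\xi)$ and $(z',\Lambda'z'+\xi')$ sum to that point, then $z$ determines $z'$, and $(\Lambda-\Lambda')z$ has a prescribed value. There are at most $2^{-m/24}|Z|$ such $z$.

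So at most $L^{O(1)}2^{-m/24}|Z|^2$ pairs with sum in $D$ are decoded to different matrices. For small $\varepsilon_0$, this is at most $L^{-2}|Z|^2$. Every other exceptional pair contains a point left over in Step 1. The total is at most $3L^{-2}|Z|^2\le|Z|^2/L$. ∎

### 6.4 The Hard Instances

Lemma 7 saves a factor $L$ on one pair of points. To save a factor $L^{\Omega(r)}$, we place many pairs in each hyperedge according to the following template. An *information set* of a linear code of dimension $g$ is a set of $g$ coordinates that determines the codeword.

**Lemma 8.** *There is an absolute constant $C_2\ge13$ such that, for every integer $u\ge1$, there are a linear code $\mathcal C\le\mathbb F_2^t$ and a graph $\Gamma$ on $\{1,\dots,t\}$ with the following properties.*

*(a) Any $2u$ coordinates lie in an information set, and $g=\dim\mathcal C\ge2u$.*

*(b) After any $4(u-1)$ or fewer vertices are deleted from $\Gamma$, some connected component contains an information set.*

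*(c) The number $r_u=6t+|E(\Gamma)|$ satisfies $r_u\le C_2u$, and $r_1=13$.*

*Proof.* For $u=1$, take $\mathcal C=\mathbb F_2^2$ and a single edge.

For $u\ge2$, let $t$ be a sufficiently large constant multiple of $2u$. By the Gilbert–Varshamov counting argument, some code of dimension $t/2$ has both distance and dual distance at least $t/10$. This gives (a). Let $\Gamma$ be a bounded-degree expander in which every set of at most $t/2$ vertices has at least $\alpha$ times as many outside neighbors, for an absolute constant $\alpha>0$ (see [10]). This gives (c). We may assume $4u+4u/\alpha<t/10$.

After the deletion, any union of components of total size at most $t/2$ has size at most $4u/\alpha$. Some component has more than $t/2$ vertices, since otherwise the components could be accumulated into a union of size between $t/10$ and $t/5$. This component misses at most $4u+4u/\alpha<t/10$ coordinates, so it contains an information set. ∎

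Fix $r\ge13$ and put $u=\max\{1,\lfloor r/C_2\rfloor\}$. Then $r_u\le r$ and $u\ge r/(2C_2)$. Also fix the absolute constant
$$\varepsilon=\min\Big\{\varepsilon_0,\ \frac1{48(C+1)(C_2+1)}\Big\}.$$

For an $\mathbb F_2$-space $U$, let $\mathcal C(U)\subseteq U^t$ be the space of tuples that satisfy the parity checks of $\mathcal C$. Such a tuple is determined by its entries on any information set, and these entries are arbitrary. Let $\Omega$ be a set of size $2^{3m}$.

**Items.** There are $r_u$ disjoint layers of items:

- a copy of $W$ for each vertex $j$ of $\Gamma$;
- a copy of $W$ for each edge $jj'$ of $\Gamma$;
- a copy of $(W/R_i)\times\Omega$ for each pair $(j,i)$ with $1\le j\le t$ and $1\le i\le5$.

There are at most $r2^{14m}$ items. The budget is $k=r_u|Z|$.

**Hyperedges.** There is one hyperedge for each $\mathbf p=(p_1,\dots,p_t)\in\mathcal C(W)$ and $\omega\in\Omega^{5t}$. It contains $p_j$ in layer $j$, the point $p_j+p_{j'}$ in layer $jj'$, and $(p_j+R_i,\omega_{j,i})$ in layer $(j,i)$. Its items are listed in a fixed order of the layers, so the hypergraph is acyclic. Write $p_j=(z_j,y_j)$, and put $\mu=|\Omega|^{5t}$ and $N=\mu|Z|^g$.

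**Objective.** We apply Section 6.1 to two kinds of sets.

- For $\Lambda\in\mathcal L$ and $\boldsymbol\xi\in\mathcal C(Z)$, the *cell* $A_{\Lambda,\boldsymbol\xi}$ consists of the $N$ hyperedges with $y_j=\Lambda z_j+\xi_j$ for all $j$. Its cost is $b=NL^{-(C+1)g}$.
- For $\mathbf z\in\mathcal C(Z)$, the *fiber* $A_{\mathbf z}$ consists of the hyperedges with first coordinates $\mathbf z$. Its cost is $b'=4\mu L^{(C+1)g}$.

We check (1). Distinct fibers are disjoint, and so are distinct cells with the same $\Lambda$. A cell and a fiber share $\mu=bb'/(4N)$ hyperedges. In the intersection of two cells with $\Lambda\ne\Lambda'$, every $(\Lambda-\Lambda')z_j$ is prescribed. Counting on an information set, the intersection has size at most $N2^{-gm/24}$. For large $m$, this is at most $b^2/(4N)$ by the choice of $\varepsilon$.

Let $h$ be the resulting function.

**Lemma 9.** *For large $m$, every set $S$ of at most $k$ items satisfies $h(E[S])=O_r(NL^{-u})$.*

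*Proof.* Let $D$ be the set of points of $W$ that occur in $S$ in some layer $j$ or $jj'$. Then $|D|\le r|Z|$.

Call a coset $x$ of $R_i$ *popular* if, in some layer $(j,i)$, the set $S$ contains at least $|\Omega|/L$ items with first entry $x$. Each $R_i$ has at most $kL/|\Omega|\le rL2^{4m}$ popular cosets. Let $D'$ consist of the points $p\in D$ for which all five cosets $p+R_i$ are popular. Since $r\le L$ for large $m$, Lemma 7 applies to $D'\subseteq D$.

Every hyperedge of $E[S]$ has all its points $p_j$ in $D$, and also $p_j+p_{j'}\in D$ for every edge $jj'$ of $\Gamma$. We distinguish four types of hyperedges.

*Type 1: at least $u$ of the points $p_j$ lie outside $D'$.* There are at most $|D|^g$ choices of $\mathbf p$. Each point $p_j\notin D'$ confines some entry $\omega_{j,i}$ to less than a $1/L$ fraction of $\Omega$. So there are at most $r^gNL^{-u}$ such hyperedges.

*Type 2: $\Gamma$ has $u$ disjoint edges $jj'$ whose pairs $(p_j,p_{j'})$ are exceptional.* Fix these edges and extend their endpoints to an information set. By Lemma 7(c), there are at most $(|Z|^2/L)^u|D|^{g-2u}$ choices of $\mathbf p$. So there are $O_r(NL^{-u})$ such hyperedges.

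*Type 3: at least $u$ of the $z_j$ lie in $Z_0$.* By Lemmas 7(a) and 8(a), these hyperedges lie in at most $2^t|Z|^g(L^C2^{-m/48})^u$ fibers. The total cost of these fibers is at most
$$2^{t+2}N\,L^{(C+1)g+Cu}\,2^{-um/48}\le2^{t+2}NL^{-u},$$
by $g\le C_2u$ and the choice of $\varepsilon$.

*Type 4: all remaining hyperedges.* For such a hyperedge, delete from $\Gamma$ the vertices $j$ with $p_j\notin D'$ or $z_j\in Z_0$. Also delete the endpoints of a maximal matching among the edges with exceptional pairs. At most $4(u-1)$ vertices are deleted.

The two points on each surviving edge are decoded to the same matrix. By Lemma 8(b), some component contains an information set. This component has at least two vertices, so all its points are decoded to one matrix $\Lambda$.

The tuple $\boldsymbol\xi=(y_j-\Lambda z_j)_j$ belongs to $\mathcal C(Z)$, and the hyperedge lies in $A_{\Lambda,\boldsymbol\xi}$. This cell is determined by the pairs $(\Lambda,\xi_j)$ on the information set. By Lemma 7(b), at most $2^tL^{Cg}$ cells arise in this way. Their total cost is at most $2^tNL^{-g}\le2^tNL^{-u}$.

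Finally, apply Lemma 5(a) with the fibers from Type 3 and the cells from Type 4. Only hyperedges of Types 1 and 2 remain uncovered. ∎

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every fixed $r\ge13$ and all sufficiently large $n$, every randomized algorithm for Definition 1 that makes at most $n^{(\log_2n)/70}$ edge queries has guarantee at most $n^{-cr}$, even on acyclic instances.*

*Proof.* Take the largest $m$ with $r2^{14m}\le n$, and add isolated items to reach exactly $n$. Then $\log_2n=14m+O_r(1)$, so the algorithm makes $T\le2^{3m^2}$ queries.

Choose $\Lambda\in\mathcal L_0$ uniformly. Let the objective be the function $h_\Lambda$ obtained in Section 6.1 by omitting the cell $A_{\Lambda,\mathbf 0}$.

Select the points of $H_\Lambda$ in every copy of $W$. In every layer $(j,i)$, select all items whose coset meets $H_\Lambda$. By (5), each layer contributes exactly $|Z|$ items, so the selection is feasible. It induces every hyperedge of $A_{\Lambda,\mathbf 0}$. Hence $\mathrm{OPT}=N$ by Lemma 5(b).

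Fix the random bits of the algorithm and run it on $h$. Consider its queries together with the set $E(s)$ of its output. For each of these sets $X$, the set $J_X$ of Lemma 5(c) contains at most $2N/b$ cells. The probability that $A_{\Lambda,\mathbf 0}$ belongs to one of them is therefore at most
$$(T+1)\cdot2L^{(C+1)g}\cdot2^{-4m^2}\le L^{-u}$$
for large $m$.

Outside this event, the run on $h_\Lambda$ is identical to the run on $h$, and its output has value $h(E(s))$. By Lemma 9 and monotonicity, this value is $O_r(NL^{-u})$. Averaging over the random bits, some fixed $\Lambda$ satisfies
$$\mathbb E[f(s)]/\mathrm{OPT}=O_r(2^{-\varepsilon um}).$$
For large $n$, this is at most $n^{-\varepsilon u/15}$. Since $u\ge r/(2C_2)$, the theorem holds with $c=\varepsilon/(30C_2)$. ∎

## 7 Conclusion

For submodular sequence maximization on hypergraphs of fixed rank $r\ge2$, the best guarantee from polynomially many evaluations is $n^{-(r-1)/2}$ up to polylogarithmic factors. A seeded GSEMO attains it and stays nearly optimal as the budget grows. The constant guarantee claimed for DAGs in [15] does not hold, but the broader thesis of that paper survives in a comparative form: a simple EA does almost as well as any black-box method. For $r\ge13$, even direct queries to $h$ leave the best polynomial-query guarantee at $n^{-\Theta(r)}$.

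The results have two limits. On acyclic instances, Theorem 2 covers only sorted evaluations, so deliberately misordered sequences may carry useful information. Theorem 3 needs rank at least $13$, and its constant $c$ is small and has not been optimized. Finding the exact exponent for edge queries is a natural next problem.
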